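# Dynamic Differential Privacy in Polynomial Time: Distributed Learning That Survives a Breach of Every Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic differential privacy asks that a distributed learning algorithm be private at every stage of its execution. This paper studies a strong form of that requirement. The adversary records all communication, observes any proper subset of the nodes permanently, and occasionally reads the working memory of *every* node, including all cryptographic keys. We prove a completeness theorem for this model under the learning-with-errors assumption. Any connected network can evaluate any polynomial-time function in polynomial time, so that the adversary's view can be simulated from the output up to a factor $e^{\eta}$, for any inverse-polynomial $\eta$. The same holds for a broad class of randomized mechanisms. In particular, convex empirical risk minimization attains the optimal accuracy of a trusted curator. We also prove two limits. The slack $\eta$ cannot be made negligible. The recovery period that we require between breaches cannot be dropped from the theorem unless every polynomial-size circuit has an equivalent of polylogarithmic depth.

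## I. Introduction

A distributed learning algorithm passes through many intermediate states, and each of them may disclose training data. Zhang and Zhu [1] therefore proposed *dynamic differential privacy*, which imposes differential privacy [2] at every stage of learning, against both members of the network and outside observers. They perturbed the primal or dual variables of the alternating direction method of multipliers (ADMM). Their proofs bound one update with the earlier iterates held fixed, and their accuracy bounds require each node to have enough data on its own.

The underlying question is how much must be given up to be private at every stage. Secure multiparty computation gives up nothing, but only while some node's memory stays secret. In standard protocols the joint state of the network determines all the data. Protecting the joint state looks much harder. An adversary who copies it holds every key, and can rerun the rest of the algorithm as often as she likes on data of her choice.

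We show that the joint state can nevertheless be protected, at polynomial cost and with almost no loss of accuracy. The main contributions are as follows.

**(i)** We prove a completeness theorem for computation with total memory breaches (Theorem 1). The running time is polynomial in the circuit *size* of the mechanism, whatever its depth. The data are accessed only by randomized response, and no key is kept in protected storage.

**(ii)** We obtain excess empirical risk $O(d/(\alpha n))$ for convex Lipschitz losses on the unit ball, where $\alpha$ is the privacy parameter and $n$ counts the records of the whole network (Theorem 2).

**(iii)** We show that the usual cryptographic notion of security is unattainable against even one total breach (Theorem 3).

**(iv)** We show that privacy against two arbitrarily timed breaches forces small circuit depth, under any cryptographic assumption, when the number of data accesses does not grow with the security parameter (Theorem 4).

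### A. Related Work

Work on private ADMM after [1] accounts for the privacy loss of the whole run [3], [4]. Hidden-state analyses such as [5] protect a single iterate of a specific convex method.

The closest model is pan-privacy [6], in which the memory of a one-pass streaming algorithm may be exposed. There, pure privacy against two intrusions is equivalent to sequentially interactive local privacy [7]. Even with one intrusion, selecting the best of $K$ candidates takes $\Omega(\sqrt K)$ records, compared with $O(\log K)$ for a curator [8]. Our algorithms revisit the data, as ADMM does, and recover the curator's bound.

Secure computation [9] can emulate a curator [10]. Its proactive [11] and leakage-resilient [12] versions assume that part of the state stays hidden. One-pass secure computation [13] lets the adversary evaluate the function on the remaining inputs of her choice. To our knowledge, no earlier result handles general circuits in polynomial time when the entire state is exposed.

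Our construction uses several existing ideas. Potechin [14], working in catalytic computation [15], evaluates any function by reading the input, relabeling an exponentially long truth table, and reading the input again. We replace the table by a shift-hiding function of Peikert and Shiehian [16], which builds on [17], and let the state carry only a faint hint about one entry. Releasing a value through slightly biased coins goes back to [18], and drawing the coins from a running posterior is a discrete form of stochastic localization [19]. The proof of Theorem 4 uses Savitch's midpoint recursion [20].

### B. Organization of the Paper

Section II defines the model. Section III presents the algorithms and the main theorem. Section IV studies accuracy and the two limits, and Section V concludes. The proofs are in the appendices.

## II. Problem Statement

A connected network has node set $\mathcal P=\{1,\dots,P\}$, and node $p$ owns a dataset $D_p$. The combined dataset $D$ consists of $n$ records and is encoded by bits $x_1,\dots,x_N\in\{0,1\}$. The network wants to evaluate a mechanism $M$ with output in $\{\pm1\}^m$. We write $\lambda$ for the security parameter and $\mathrm{negl}$ for a quantity $\lambda^{-\omega(1)}$. All size parameters are at most polynomial in $\lambda$. A *sign* is a $\{\pm1\}$-valued random variable.

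We describe $M$ by the probability $\pi_D(v)$ that its next output bit is $+1$ after the prefix $v$. This is specified for every $v$. The corresponding log-odds are
$$\Lambda_D(v)=\ln\frac{\pi_D(v)}{1-\pi_D(v)}\in[-\infty,\infty].$$

**Assumption 1.** For a size parameter $\sigma$, a randomized algorithm running in time $\mathrm{poly}(\sigma,1/\zeta)$ computes $\Lambda_D(v)$ from $(D,v)$ to within $\zeta$, with probability at least $1-\zeta$.

The assumption covers the following mechanisms, together with their adaptive compositions.

- Every deterministic polynomial-time function. Here $\Lambda_D(v)=\pm\infty$.
- Every polynomial-time randomized mechanism with $O(\log\sigma)$ output bits, after mixing with the uniform distribution at rate $1/\sigma$. All prefix probabilities can then be estimated by sampling.
- Every polynomial-time vector statistic with independent Laplace or Gaussian noise, rounded and clipped. By composition, this includes noisy full-batch gradient descent on neural networks.
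- The exponential mechanism [21] over polynomially many candidates, or for convex losses (Appendix B).

**Assumption 2.** Learning with errors (LWE), with a subexponential modulus-to-noise ratio, is hard for polynomial-size circuits.

### A. Distributed Computation

Each dataset is kept in a store that is separate from its owner's working memory. A *query* to $x_i$ returns a fresh sign with mean $\kappa x_i$, for a small $\kappa>0$. The store does nothing else and keeps no state besides the data.

An algorithm proceeds in iterations. In each iteration at most one query is made. The nodes then compute, exchange messages along the edges, and erase whatever they no longer need. All nodes follow the algorithm.

We use two published tools. Both hold under Assumption 2.

**Fact 1 (secure computation [9], with oblivious transfer from [22]).** Every polynomial-size randomized functionality has a polynomial-time protocol over public authenticated channels with the following property. For each $C\subsetneq\mathcal P$, all messages and the internal views of $C$ can be efficiently simulated from the inputs and outputs of $C$. The simulation is computationally indistinguishable from a real execution, jointly with the outputs of all nodes.

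**Fact 2 (shift-hiding functions [16]).** For any polynomial size bound there are polynomial-time algorithms that generate public parameters $pp$, including a superpolynomial modulus $q$, and a master key $msk$; derive from $msk$ a key $sk_H$ for any circuit $H:\{0,1\}^N\to\mathbb Z_q$ within the bound; and evaluate either kind of key. If $H$ and $y$ are chosen independently of $(pp,msk)$, then:

(a) except with negligible probability, $\mathrm{Eval}(sk_H,y)-\mathrm{Eval}(msk,y)-H(y)$ is within $q\cdot\mathrm{negl}$ of $0$ modulo $q$;

(b) $(pp,sk_H)$ is computationally indistinguishable from $(pp,sk_0)$, where $sk_0$ is derived for the zero circuit.

We need a version with sign values. Add a uniform offset $\tau\in\mathbb Z_q$ to $pp$. Let $g(key,y)=+1$ if $(\mathrm{Eval}(key,y)+\tau)\bmod q<q/2$, and $g(key,y)=-1$ otherwise. For a circuit $H$ with values $\pm1$, write $sk_H$ for the key with shift $\lfloor q/2\rfloor(1-H)/2$. By (a), except with negligible probability,
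$$g(sk_H,y)=H(y)\,g(msk,y).\tag{1}$$

### B. Privacy Concerns

The adversary is described by a coalition $C\subsetneq\mathcal P$ and a set $W$ of *breached* iterations. Her view, $\mathrm{View}(D)$, contains:

1. every message on every edge, and the final output;
2. the data $D_C$ and the complete history of the nodes in $C$;
3. everything in the working memory of every node during the iterations in $W$, including keys, query answers and random bits.

The first two items correspond to the external and internal adversaries of [1]. The third is a total breach. We call $W$ a *$(k,w,L)$-pattern* if it is a union of at most $k$ intervals of at most $w$ iterations each, with at least $L$ iterations between any two of them.

Following [23], we write $X\approx_{\alpha,\delta}Y$ if every polynomial-size test $A$ satisfies
$$\Pr[A(X)=1]\le e^{\alpha}\Pr[A(Y)=1]+\delta+\mathrm{negl},$$
and the same holds with $X$ and $Y$ exchanged.

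**Definition 1 (Dynamic privacy under total breaches).** An algorithm is *dynamically $(\alpha,\delta)$-private* against a family of breach sets if $\mathrm{View}(D)\approx_{\alpha,\delta}\mathrm{View}(D')$ for every $W$ in the family, every $C\subsetneq\mathcal P$, and all $D,D'$ that differ in one record held outside $C$.

Running a secure protocol at a random time, in the hope that the breach misses it, makes $\delta$ only inversely proportional to the running time. Our cost is polynomial in $\log(1/\delta)$.

## III. Dynamic Privacy Preservation

We describe the computation as a single machine with one state, which the network then emulates. Given integers $k,w\ge1$ and $\eta,\delta\in(0,1)$, set
$$\kappa=\frac1{\lceil 15kw/\eta\rceil},\qquad \gamma=\kappa^2\Big(1-\frac1{2N}\Big)^N\ge\frac{\kappa^2}2 .$$
Let $J$ be the least odd integer that is at least $2\gamma^{-2}\ln(8m/\delta)$, and set
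$$R=mJ,\qquad r=\Big\lceil\frac{16N}{\kappa}\ln\frac{32NR}{\delta}\Big\rceil,\qquad \Delta=8Nr,\qquad L=\frac{2N\Delta}{\kappa}+w+3 .$$

### A. Hidden Shift Perturbation

The first algorithm produces one coin that is slightly biased toward $F(D)$, for an arbitrary circuit $F$. It works with a vector $z\in\mathbb Z_{2\Delta}^N$. The *cell* of $z$ is
$$[z]=(\lfloor z_i/\Delta\rfloor)_{i\le N}\in\{0,1\}^N.$$
We call $z$ *interior* if $2r\le (z_i\bmod\Delta)<\Delta-2r$ for all $i$. A uniform $z$ is interior with probability $(1-1/(2N))^N$.

**Algorithm 1: One Epoch**

**Input:** a circuit $F_\omega:\{0,1\}^N\to\{\pm1\}$ indexed by a random seed $\omega$.

1. *Hint.* Draw $\omega$, fresh keys $(pp,msk)$, and a uniform $z$. Draw a sign $a$ with mean $\kappa\,g(msk,[z])$ if $z$ is interior, and with mean $0$ otherwise.
2. *First pass.* For $i=1,\dots,N$, query $x_i$ exactly $\Delta/\kappa$ times, adding each answer to $z_i$.
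3. *Key switch.* Replace $msk$ by $sk_H$, where $H(y)=F_\omega(y\oplus[z])$. Then idle for $w$ iterations.
4. *Second pass.* Repeat Step 2.
5. *Coin.* Draw a sign $c$ with mean $\kappa\,a\,g(sk_H,[z])$. Discard everything else created in this epoch.

**Output:** $c$.

The hint, the key switch, the coin and each query take one iteration, so an epoch lasts $L$ iterations. Neither the answers nor the old values of $z$ are retained.

Suppose that $z$ starts in the interior of the cell $y_0$. The first pass moves it to the cell $y_0\oplus D$, so that $H(y_0)=F_\omega(D)$. The second pass moves it back to $y_0$. By (1), the new key's value there is $F_\omega(D)$ times the value that biased $a$.

No single state reveals this. Before the key switch, $z$ is uniform and the weak hint $a$ is the only trace of $y_0$. After the switch, $sk_H$ hides the cell in which it was created.

### B. Gradual Output Release

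The network cannot draw the randomness of $M$ once and reuse it, because a breach would expose it. Each epoch therefore works with the posterior of the next output bit, given the coins so far. For a prefix $v$ and an integer $j$, let
$$u_D(v,j)=\tanh\big(\tfrac12\Lambda_D(v)+j\operatorname{artanh}\gamma\big).$$

Let $\zeta=1/(10R)$. The circuit $F^{v,j}_\omega$ estimates $\Lambda_D(v)$ as in Assumption 1 and evaluates this formula to within $\zeta$. It returns $+1$ if the result exceeds a threshold drawn uniformly from a grid of spacing $\zeta$ in $[-1,1]$, and $-1$ otherwise. All its randomness is in $\omega$. The circuit has polynomial size, and
$$\big|\mathbb E_\omega F_\omega^{v,j}(D)-u_D(v,j)\big|\le5\zeta .\tag{2}$$

**Algorithm 2: Distributed Evaluation of $M$**

**Required:** the nodes hold XOR shares of the machine's state. In each iteration they use Fact 1 to turn their shares, and the query answer if there is one, into fresh uniform shares of the next state. They then erase everything except the new shares.

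1. Let $v$ be the empty string.
2. Repeat $m$ times:
   - Set $j=0$.
   - Repeat $J$ times: run Algorithm 1 on $F^{v,j}_\omega$, record its coin $c$, and add $c$ to $j$.
   - Append $\operatorname{sign}(j)$ to $v$.
3. Open the $R$ recorded coins to all nodes.

**Output:** $v$, which the coins determine.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 runs on any connected network in time polynomial in $\lambda,\sigma,P,N,m,k,w,1/\eta$ and $\log(1/\delta)$. It makes*
$$\tilde O\big(mN^3(kw/\eta)^6\log^2(2/\delta)\big)$$
*queries, whose number and order do not depend on $\lambda$ or $\sigma$. For every dataset $D$:*

*(a) For every set $E$ of outputs, $\Pr[v\in E]\le e^{\eta}\Pr[M(D)\in E]+\delta+\mathrm{negl}$.*

*(b) For every $C\subsetneq\mathcal P$ and every $(k,w,L)$-pattern $W$,*
$$\mathrm{View}(D)\approx_{\eta,\delta}\mathrm{Sim}\big(D_C,M(D)\big),$$
*where $\mathrm{Sim}$ is a polynomial-time algorithm that depends on $C$ and $W$ but not on $D$.*

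**Proof: See Appendix A.**

The recovery period $L$ is at most a fraction $1/R\le(\eta/(15kw))^4$ of the run. For $k=1$ it imposes no restriction. The slack $\eta$ covers the whole dataset and does not grow with the number of records changed.

**Corollary 1.1.** *If $M$ is $(\alpha,\delta_0)$-differentially private with $\alpha=O(1)$, then Algorithm 2 is dynamically $(\alpha+2\eta,\delta')$-private against $(k,w,L)$-patterns, where $\delta'=e^{\eta}\delta_0+(1+e^{\alpha+\eta})\delta$.*

*Proof.* Apply Theorem 1(b) at $D$, then the privacy of $M$, and then Theorem 1(b) at $D'$, using $D_C=D'_C$. ∎

## IV. Performance Analysis

### A. Performance of Private Learning

Let $Z(f)=\frac1n\sum_{e\in D}\ell(f;e)$ be the empirical risk over all records of the network.

**Assumption 3.** Each $\ell(\cdot\,;e)$ is convex and 1-Lipschitz on $\mathbb R^d$, and can be evaluated in polynomial time.

This includes the logistic loss used in [1], as well as nonsmooth losses such as the hinge loss.

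**Theorem 2.** *Under Assumptions 2 and 3, let $b>0$ and $0<\alpha\le1$. There is an instance of Algorithm 2 that runs in polynomial time, is dynamically $(\alpha,0)$-private against $(k,w,L)$-patterns, and yields $\hat f$ with $\|\hat f\|\le b$ and*
$$\mathbb E\,Z(\hat f)-\min_{\|f\|\le b}Z(f)\le\frac{22\,b\,d}{\alpha n}+b\cdot\mathrm{negl}.$$

**Proof: See Appendix B.**

For $d\le\alpha n$, this is the optimal rate of an $\alpha$-differentially private curator, up to a constant [24]. The privacy term in Theorem 4 of [1] asks for at least about $bd/(\alpha\,\alpha_{acc})$ records *at each node* to reach accuracy $\alpha_{acc}$. Here that many records suffice for the whole network, even if each node holds only one.

### B. Limits of Dynamic Privacy

The next two theorems apply to any polynomial-time algorithm that makes $Q$ queries in a fixed order, even if the queries return exact bits. They use only the breaches, with no coalition.

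**Theorem 3.** *Suppose two nodes hold one bit each, and the algorithm outputs their AND with probability at least $2/3$. Then a breach of a single iteration lets a polynomial-size test distinguish the input $00$ from one of $01$ and $10$ with advantage at least $1/(6Q)$.*

**Proof: See Appendix C.**

These three inputs have the same AND. Any guarantee of the form of Theorem 1(b) therefore has $\eta+\delta=\Omega(1/Q)$.

**Theorem 4.** *There is a constant $c_0>0$ such that the following holds. Let two nodes hold one record each, with $N$ bits in total, and let $F:\{0,1\}^N\to\{\pm1\}$. Fix $Q\ge2$ and a query order, and let $\lambda\to\infty$. Suppose the algorithm outputs $F(D)$ with probability at least $2/3$, and is dynamically $(2,c_0/Q)$-private against all sets of at most two iterations. Then $F$ has a fan-in-two Boolean circuit of depth $O(\log Q\cdot\log(NQ))$.*

**Proof: See Appendix D.**

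Consider the mechanism that reports $F(D)$ with probability $e/(1+e)$ and its negation otherwise. It is 1-differentially private, and it satisfies Assumption 1 whenever $F$ has polynomial size. If Theorem 1 held without the recovery period, every polynomial-size circuit would therefore have an equivalent of depth $O(\log^2N)$. This is widely believed to be false.

## V. Conclusion

Under LWE, a network can be private at every stage in a strong sense and still match a trusted curator in polynomial time. A copy of every message, together with a copy of every node's working memory, reveals little beyond the output.

The result is one of feasibility. It assumes reliable erasure and nodes that follow the protocol, and its polynomials are too large for practical use. It also leaves out samplers with long outputs whose conditional probabilities are hard to estimate. Whether those can be handled, and whether LWE can be replaced by a weaker assumption, are open questions.

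## Appendix A: Proof of Theorem 1

The proof uses Lemmas 1 and 2, which are proved afterwards. Write $\mathbf c=(c_1,\dots,c_R)$ for the coins. The coins before epoch $s$ determine its pair $(v,j)$. Put
$$u_s=u_D(v,j),\qquad \tilde u_s=\mathbb E_\omega F_\omega^{v,j}(D).$$

*Proof (Theorem 1).* There are $RL+1$ iterations, each of polynomial cost, and $2NR\Delta/\kappa$ queries. This gives the complexity claims.

For (b), call an epoch *touched* if it contains a breached iteration. There are at most $2k$ touched epochs. Because of the spacing, the breached iterations of a touched epoch form a single interval of length at most $w$. Call the epoch *late* if this interval meets Step 4 or Step 5, and *early* otherwise. The $w$ idle iterations ensure that in a late epoch no iteration up to and including the key switch is breached.

We pass through four experiments. Failures of the protocol of Fact 1 have negligible probability and are absorbed into $\mathrm{negl}$.

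*Experiment 0.* In each unbreached iteration, apply the ideal functionality, and generate the messages and the coalition's view with the simulator of Fact 1. Breached iterations still run the real protocol.

The other nodes carry only their output shares out of an unbreached iteration. Replacing one iteration at a time therefore shows that this experiment is computationally indistinguishable from the real one.

Since $C\ne\mathcal P$, the coalition's part of a fresh sharing is uniform and independent of the state. The view can now be generated from four things: the machine's state at the start of each breach, the answers during breaches, the coalition's answers, and $\mathbf c$.

*Experiment 1.* In each touched epoch, replace the following by independent fair signs:

- the hint $a$, if Step 1 is not breached;
- the coin $c$, if Step 5 is not breached;
- each answer given to a node outside $C$ in a breached iteration.

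At most $kw+4k\le5kw$ draws change. Each had conditional probabilities in $[(1-\kappa)/2,(1+\kappa)/2]$, and the random bits behind it are not in the view. Hence the probability of every view changes by a factor within $e^{\pm10kw\kappa}$.

*Experiment 2.* In each late epoch, replace $sk_H$ by $sk_0$.

In such an epoch $a$ is already a fair sign. So $msk$ is used only to derive $sk_H$, and it appears in no breached iteration. The circuit $H$ depends only on the earlier coins, on $\omega$ and on $z$, which are independent of this epoch's $(pp,msk)$. A reduction can thus run the experiment up to the key switch without these keys, submit $H$, receive the challenge $(pp,sk)$, and finish the experiment efficiently. By Fact 2(b), applied to one epoch at a time, Experiments 1 and 2 are computationally indistinguishable.

We claim that, in Experiment 2 and given everything before it, a touched epoch has two properties. First, its contribution to the view, including its coin, can be sampled efficiently from $D_C$ alone. Second, its coin is fair. There are three cases.

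- *The epoch is early and Step 1 is breached.* The breached iterations start from the recorded coins and use only fresh randomness, fair answers and the coalition's answers. The coin is an independent fair sign.
- *The epoch is early and Step 1 is not breached.* When the breach starts, $z$ is the uniform initial vector plus sums of answers. Since $a$ is a fair sign, $z$ is uniform and independent of $\omega$, $pp$, $msk$, $a$ and all the answers. If the key switch has already taken place, then $sk_H$ was derived from this same $z$. So the state can be sampled without the data, and the breach proceeds as in the first case. The coin is again an independent fair sign.
- *The epoch is late.* When the breach starts, the epoch's state is $(\omega,pp,sk_0,a,z)$. Here $a$ and $z$ are uniform and independent of each other, of the remaining components and of all the answers. So the state can be sampled without the data. The coin is either an independent fair sign or is computed during the breach. In the latter case its conditional mean is $a$ times a quantity independent of $a$, so it is fair.

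This proves the claim.

*Experiment 3.* In each untouched epoch $s$, draw $c_s$ with mean $\gamma\tilde u_s$, independently of the answers. By Lemma 1, this changes the view by at most $\delta/8+\mathrm{negl}$ in total variation.

*The simulator.* Let $\mathcal B$ be the law of the view in Experiment 3 when the coins of untouched epochs are also made fair. By the claim, $\mathcal B$ depends on the data only through $D_C$, and under $\mathcal B$ each coin is fair given everything before its epoch.

We can therefore sample efficiently from $\mathcal B(\cdot\mid\mathbf c)$, up to negligible error. We go through the epochs in order and resample each touched epoch, at most $\lambda$ times, until its coin has the prescribed value.

On input $(D_C,y)$, the simulator draws $J$ independent signs with mean $\gamma y_i$ for each $i\le m$. It takes these signs as $\mathbf c$ and outputs a sample of $\mathcal B(\cdot\mid\mathbf c)$.

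*Comparison.* With respect to $\mathcal B$, the view in Experiment 3 has density
$$\prod_{s\text{ untouched}}(1+\gamma\tilde u_sc_s).$$
By Lemma 2, the law of $\mathrm{Sim}(D_C,M(D))$ is within $\delta/8+\mathrm{negl}$ in total variation of the law with density
$$\prod_{s=1}^R(1+\gamma u_sc_s).$$
The function $\ln(1+x)$ is 2-Lipschitz on $[-\frac12,\frac12]$. By (2), the logarithms of the two densities therefore differ by at most $10\gamma\zeta R+4k\gamma=(4k+1)\gamma$.

The multiplicative losses have total exponent at most
$$10kw\kappa+(4k+1)\gamma\le15kw\kappa\le\eta.$$
The additive losses total at most $e^{\eta}\delta/4+\mathrm{negl}\le\delta+\mathrm{negl}$. Every comparison holds in both directions, which proves (b).

For (a), apply Lemma 1 to all epochs. Then replace each $\tilde u_s$ by $u_s$, which costs a factor $e^{\gamma}$, and apply Lemma 2. All three steps are statistical, so the bound holds for every set $E$. ∎

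**Lemma 1.** *In Algorithm 1, the joint law of the answers and the coin is within $\delta/(8R)+\mathrm{negl}$, in total variation, of the law in which the coin is independent of the answers and has mean $\gamma\,\mathbb E_\omega F_\omega(D)$.*

*Proof.* In one pass, the answers for $x_i$ have a sum with mean $\Delta x_i$. By Hoeffding's inequality, this sum deviates by more than $r$ with probability at most
$$2e^{-\kappa r^2/(2\Delta)}=2e^{-\kappa r/(16N)}\le\frac{\delta}{16NR}.$$
So, except with probability $\delta/(8R)$, all $2N$ sums deviate by at most $r$. Fix answers with this property.

Let $z^0$ be the initial vector, and let $z^1,z^2$ be its values after the two passes. If $z^0$ is interior, then $[z^1]=[z^0]\oplus D$ and $[z^2]=[z^0]$, and hence $H([z^0])=F_\omega(D)$. Both $H$ and $z^0$ are independent of the keys. Averaging over $a$ and then using (1) gives
$$\mathbb E\,c=\kappa^2\,\mathbb E\big[\mathbf 1\{z^0\text{ interior}\}\,g(msk,[z^0])\,g(sk_H,[z^0])\big]=\gamma\,\mathbb E_\omega F_\omega(D)\pm\mathrm{negl}.\qquad∎$$

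**Lemma 2.** *Let $\mathbf c$ have law $\prod_s\frac12(1+\gamma u_sc_s)$. Let $\mathbf c'$ be the simulator's coins for $y\sim M(D)$. The two can be coupled so that, with probability at least $1-\delta/8$, we have $\mathbf c=\mathbf c'$ and the $m$ block majorities equal $y$.*

*Proof.* Fix a prefix $v$. Draw a sign $Y$ that equals $+1$ with probability $\pi_D(v)$, and then draw independent signs with mean $\gamma Y$. If the signs so far sum to $j$, the posterior log-odds of $Y$ are $\Lambda_D(v)+2j\operatorname{artanh}\gamma$. The next sign therefore has conditional mean $\gamma u_D(v,j)$.

Each block of $\mathbf c$ can thus be generated in this way, with $v$ equal to the earlier majorities. Each block of $\mathbf c'$ is generated in the same way, with $v$ equal to the earlier bits of $y$. The two processes agree until some majority differs from its hidden sign. By Hoeffding's inequality, this has probability at most $me^{-\gamma^2J/2}\le\delta/8$. ∎

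## Appendix B: Proof of Theorem 2

We use the exponential mechanism, as in [24], in a form that satisfies Assumption 1. Define
$$\tilde\ell(f;e)=\max\{\ell(f;e)-\ell(0;e),\;3\|f\|-4b\}+(\|f\|-b)_+ .$$
This function is convex and 4-Lipschitz. It equals $\ell(f;e)-\ell(0;e)$ when $\|f\|\le b$, and it does not depend on $e$ when $\|f\|\ge2b$. Changing one record therefore changes $U(f)=\sum_{e\in D}\tilde\ell(f;e)$ by at most $4b$ at every $f$.

Let $\beta=\alpha/(16b)$, and draw $f$ from the density proportional to $e^{-\beta U}$ on $[-b,b]^d$. This is $(\alpha/2)$-differentially private. The mechanism $M$ outputs the binary address of the dyadic cell containing $f$, where cells are refined until their diameter is at most $b/n$. Let $\hat f$ be the projection of the center of that cell onto the ball of radius $b$.

Each prefix of the address describes a box. So $\Lambda_D(v)$ is the logarithm of the ratio of the integrals of $e^{-\beta U}$ over two boxes. Integrals of log-concave, log-Lipschitz functions over boxes can be approximated to relative error $\zeta$ in randomized polynomial time [25]. Assumption 1 follows.

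Let
$$I(\beta)=\int_{[-b,b]^d}e^{-\beta(U-\min U)},$$
where the minimum is taken over the cube. Shrinking the cube toward a minimizer and using convexity shows that $\beta^dI(\beta)$ is nondecreasing. Taking the logarithmic derivative gives $\mathbb E\,U(f)-\min U\le d/\beta$.

By the Lipschitz property, $Z(\hat f)-Z(0)\le U(f)/n+b/n$. Also, $\min U/n\le\min_{\|f\|\le b}Z(f)-Z(0)$. The expected excess risk of $M$ is thus at most
$$\frac{16bd}{\alpha n}+\frac bn\le\frac{17bd}{\alpha n}.$$

Finally, apply Theorem 1 and Corollary 1.1 with $\eta=\alpha/4$ and $\delta=2^{-\lambda}$. The excess risk lies in $[0,2b]$ and $17e^{1/4}<22$, which gives the stated bound. ∎

## Appendix C: Proof of Theorem 3

For $0\le t<Q$, let $S_t$ be the joint memory at the start of the iteration that contains query $t+1$. Let $S_Q$ be the final memory. Then $S_0$ is independent of the data, and $S_t$ is an efficient randomized function of $S_{t-1}$ and one data bit.

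Let $p_t$ be the probability of output $1$ when the first $t$ queries are answered from the input $00$ and the rest from $11$. Then $p_0\ge2/3$ and $p_Q\le1/3$. So $p_{t-1}-p_t\ge1/(3Q)$ for some $t$.

Let $x\in\{01,10\}$ have its $1$ in the position read by query $t$. Let $p'$ be the probability of output $1$ when the first $t$ queries are answered from $x$ and the rest from $11$. Since $x$ and $11$ agree on query $t$, switching one query earlier also gives $p'$.

Consider the test that completes the run on the input $11$. Applied to $S_{t-1}$, it distinguishes $00$ from $x$ with advantage $|p_{t-1}-p'|$. Applied to $S_t$, it has advantage $|p_t-p'|$. One of these is at least $1/(6Q)$. ∎

## Appendix D: Proof of Theorem 4

Define $S_0,\dots,S_Q$ as in Appendix C. Let $\theta\in[c_0/(2Q),c_0/Q]$ be a power of two.

*Step 1: Removing the cryptography.* We define randomized summaries $\Pi_t$ with finite ranges $\mathcal A_t$, going backward in $t$. The summary $\Pi_Q$ returns the output.

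Given $\Pi_t$, the summary $\Pi_{t-1}(S)$ works as follows. For each value of the queried bit, it repeatedly runs transition $t$ from $S$ and applies $\Pi_t$. It returns the two resulting empirical distributions on $\mathcal A_t$. We take enough repetitions for each distribution to have expected total variation error at most $\theta/Q$. This number depends only on $|\mathcal A_t|$ and $Q$. Hence every $\mathcal A_t$ is independent of $\lambda$, and every $\Pi_t$ has size polynomial in $\lambda$.

For each $D$, define a finite Markov chain. It starts from the law of $\Pi_0(S_0)$. From $a\in\mathcal A_{t-1}$, it moves according to the distribution that $a$ lists for the actual value of the queried bit.

In the real run, condition on $S_{t-1}$ and on the summaries up to time $t-1$. The law of $\Pi_t(S_t)$ is then at expected distance at most $\theta/Q$ from the listed distribution. Coupling step by step shows that the chain is within $\theta$ of $(\Pi_t(S_t))_{t\le Q}$ in total variation.

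Every event about two summaries is a polynomial-size test, and there are finitely many such events. Any two datasets differ in at most two records. So we may fix a large $\lambda$ for which the chains satisfy
$$\Pr\nolimits_D[E]\le B\Pr\nolimits_{D'}[E]+\delta_1,\qquad B=64\ge e^4,\quad\delta_1=O(\theta),\tag{3}$$
for all $D,D'$ and all events $E$ that involve at most two times.

*Step 2: Bounded weights.* Let $\mu_s^D$ be the law of the chain at time $s$, and let $K^D_{st}$ be its transition matrix from time $s$ to time $t$. The superscript $0$ refers to the all-zero dataset. We have the entrywise identity
$$\mu^DK^D-B^2\mu^DK^0=(\mu^DK^D-B\mu^0K^0)+B(\mu^0-B\mu^D)K^0,$$
where $\mu K$ stands for $\mu_s(a)K_{st}(a,b)$. Together with (3), it gives
$$\sum_{a,b}\mu_s^D(a)\big(K^D_{st}(a,b)-B^2K^0_{st}(a,b)\big)_+\le(1+B)\delta_1=:\delta_2.\tag{4}$$

For each interval $[s,t]$ in a balanced subdivision of $[0,Q]$, we construct weights $h_{st}^{ab}(D)\in[0,B^2]$. They are multiples of $\theta$ and satisfy
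$$K^0_{st}(a,b)\,h^{ab}_{st}(D)\le K^D_{st}(a,b).$$
We set the weight to $0$ when $K^0_{st}(a,b)=0$. The missing mass is
$$\epsilon_{st}=\max_D\Big(1-\sum_{a,b}\mu_s^D(a)K_{st}^0(a,b)\,h_{st}^{ab}(D)\Big).$$

For $t=s+1$, round $\min\{K^D_{st}(a,b)/K^0_{st}(a,b),B^2\}$ down to a multiple of $\theta$. This weight depends on one bit of $D$, and (4) gives $\epsilon_{st}\le\delta_2+\theta$.

For a longer interval with midpoint $u$, let
$$\bar h^{ab}(D)=\sum_c\frac{K^0_{su}(a,c)K^0_{ut}(c,b)}{K^0_{st}(a,b)}\;h_{su}^{ac}(D)\,h_{ut}^{cb}(D).$$
The matrix with entries $K^0_{st}(a,b)\bar h^{ab}(D)$ is the product of the weighted matrices of the two halves. It is therefore entrywise at most $K^D_{st}$. Its missing mass is at most $\epsilon_{su}+\epsilon_{ut}$, because the mass that reaches time $u$ is pointwise at most $\mu_u^D$.

Now $\bar h^{ab}(D)$ is the expectation of a quantity in $[0,B^4]$, under a law on $c$ that does not depend on $D$. By Hoeffding's inequality and a union bound over the $2^N$ datasets, there are $\nu=O(N/\theta^2)$ fixed points $c$ whose average is within $\theta$ of $\bar h^{ab}(D)$ for every $D$. We take $\nu$ to be a power of two.

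To define $h_{st}^{ab}$, subtract $\theta$ from this average, round down to a multiple of $\theta$, and clip to $[0,B^2]$. Then
$$\min\{\bar h^{ab},B^2\}-3\theta\le h^{ab}_{st}\le\bar h^{ab}.$$
By (4), $\epsilon_{st}\le\epsilon_{su}+\epsilon_{ut}+\delta_2+3\theta$. Summing over the subdivision gives
$$\epsilon_{0Q}\le2Q(\delta_2+3\theta)=O(c_0).$$

*Step 3: The circuit.* Each level of the recursion adds $\nu$ products of $O(\log Q)$-bit numbers, which takes depth $O(\log(NQ))$. There are $O(\log Q)$ levels.

The initial law $\mu_0$ does not depend on $D$. So the probability that the algorithm outputs $+1$ is within $\epsilon_{0Q}+\theta$ of
$$\sum_a\mu_0(a)\,K^0_{0Q}(a,+1)\,h^{a,+1}_{0Q}(D).$$
One more average over $\nu$ fixed points approximates this sum to within $\theta$ for all $D$. For small enough $c_0$, the total error is below $1/6$. Comparing the average with $1/2$ then computes $F(D)$ in depth $O(\log Q\cdot\log(NQ))$. ∎
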